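# Dividend Bands and Voluntary Liquidation for Collaborating Business Lines under Model Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an insurer with $n$ business lines whose reserves are diffusions and who can move capital between the lines at no cost. The insurer maximizes worst-case discounted dividends, with a convex superlinear penalty on drift distortions that is scaled by the value function. For every compact menu of reinsurance programs with bounded Sharpe ratio, we prove that this self-referential criterion has exactly one nonnegative solution, and we give that solution by quadratures. For proportional reinsurance with a quadratic penalty and nonsingular correlations, we also construct optimal strategies. Unless immediate liquidation is always optimal, a dividend barrier is optimal exactly when reinsurance is cheap. Any extra loading creates a positive liquidation level, fixed by an equal-area rule, and makes the value function convex and then concave. With $N$ available retention levels there can be $N$ dividend bands.

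## 1. Introduction

In the dividend problem of de Finetti (1957), a barrier strategy pays out whatever exceeds a fixed reserve level. Barriers remain optimal in the classical diffusion models with risk control; see Radner and Shepp (1996), Taksar and Zhou (1998), and Højgaard and Taksar (1999). Insurers whose lines can rescue one another are studied by Albrecher et al. (2017), Gu et al. (2018), and Boonen et al. (2025).

Barriers also appear under model uncertainty. Chakraborty et al. (2023) obtain one under a relative entropy penalty. Feng et al. (2021) obtain one for a single line with proportional reinsurance, scaling the penalty by the value function as in Maenhout (2004). Chen et al. (2024) treat Maenhout's criterion for one line without reinsurance. They prove well-posedness and barrier optimality when the ambiguity parameter is below one and the bankruptcy payout is positive and lies in a prescribed range.

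The closest work is Boonen, Dela Vega and Garces (2026), henceforth BDG. They consider two collaborating lines, a quadratic penalty, and cheap proportional reinsurance, meaning that insurer and reinsurer use the same loading. Our benchmark is their revised version, which corrects the retention levels of the first version and describes one region through a first-order differential equation. It proves that a barrier is optimal. It does not treat more expensive reinsurance, and it leaves open whether the equation defining the value function has solutions outside the constructed class.

Band strategies and voluntary liquidation are known to arise from other features. Examples are random profitability (Reppen et al., 2020), risk sensitivity in discrete time (Bäuerle and Jaśkiewicz, 2017), and regulatory termination (Xu et al., 2026). Here they arise from ambiguity, in a diffusion model whose coefficients do not depend on the reserve.

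Our contributions are the following.

1. We give one formula for the value function (Theorem 3.2). It holds for any number of lines, any compact reinsurance menu with bounded Sharpe ratio, and any convex superlinear penalty. Band strategies approach this value arbitrarily closely.

2. Under the same assumptions, the value function is unique among all nonnegative Borel functions, and fixed-point iteration converges to it uniformly from every such function. This answers the question left open by BDG.

3. For proportional reinsurance with a quadratic penalty and nonsingular correlations, we find optimal strategies for every reinsurance loading at least as large as the insurer's (Theorems 3.4, 3.5 and 3.7). Barrier optimality extends to $n$ lines when reinsurance is cheap. It fails for every positive extra loading, unless immediate liquidation is always optimal. We find the liquidation level and the exponent at which it vanishes with the extra loading.

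4. A menu of $N$ programs produces at most $N$ bands, and this bound is attained (Proposition 3.9). Without ambiguity there is at most one band, and it starts at zero (Section 4).

Several tools are borrowed. Passing to the ratio of the value function and its derivative is the Riccati substitution used by BDG. Formula (3.3) is Skorokhod's reflection formula read from right to left. The uniqueness proof adapts the scaling method for monotone operators of Krasnosel'skii (1964). Appendix B follows Le Gall (1983).

Section 2 sets up the model and a verification theorem. Section 3 states the results, Section 4 specializes them to an ambiguity-neutral insurer, and Section 5 works out an example. Section 6 contains the main proofs and Section 7 concludes. Two appendices supply the stochastic calculus.

## 2. Model

### 2.1 Problem Formulation

Let $B$ be a $d$-dimensional Brownian motion under the reference measure $\mathbb P$, with augmented filtration $\mathbb F$. The insurer runs $n\ge1$ lines and makes three decisions.

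1. *Reinsurance.* It selects a program $\pi(t)$ from a compact metric space $K$, the *menu*. Under program $\pi$, Line $i$ has net drift $m_i(\pi)\in\mathbb R$ and exposure $s_i(\pi)\in\mathbb R^d$, both continuous in $\pi$.
2. *Dividends.* Line $i$ pays cumulative dividends $C_i$, which carry the weight $a_i>0$.
3. *Transfers.* Line $i$ receives the cumulative net transfer $L_i$, with $\sum_iL_i=0$.

Starting from $\mathbf X(0-)=\mathbf x\in\mathbb R_+^n$, the reserves follow
$$dX_i=m_i(\pi)\,dt-s_i(\pi)\cdot dB-dC_i+dL_i .$$
All activity ends at the first ruin time $\tau=\inf\{t\ge0:\min_iX_i(t)\le0\}$. We write $x,X,C,m,s$ for the sums over the lines, and $a=\max_ia_i$.

**Definition 2.1.** The strategy $u=(\pi,(C_i),(L_i))$ belongs to $\mathcal U$ if:

- $\pi$ is progressively measurable;
- $C_i$ and $L_i$ are adapted, càdlàg, and zero at time $0-$;
- $C_i$ is nondecreasing, and $L_i$ has finite variation on $[0,t]$ for each $t<\tau$;
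- $X_i(\tau)\ge0$ for all $i$ on $\{\tau<\infty\}$.

A drift distortion $\theta\in\mathbb R^d$ is penalized at the rate $c(\theta)$. We assume throughout:

- **(A1)** $s\not\equiv0$, and $m\le\Lambda|s|$ on $K$ for some $\Lambda>0$.
- **(A2)** $c:\mathbb R^d\to[0,\infty]$ is convex and lower semicontinuous, $c(0)=0$, and $c(\theta)/|\theta|\to\infty$ as $|\theta|\to\infty$.

The conjugate $c^*(z)=\max_\theta\{z\cdot\theta-c(\theta)\}$ is then finite, nonnegative and locally Lipschitz, with $c^*(0)=0$. Fix a Borel maximizer $\vartheta(z)$. Both $\vartheta$ and $c\circ\vartheta$ are bounded on bounded sets.

Let $\Theta$ consist of the progressively measurable processes with values in $\{c<\infty\}$ that satisfy Novikov's condition on every bounded interval. Let $\mathbb E^\theta$ denote expectation under the Girsanov measure for which $B^\theta=B-\int\theta\,dt$ is a Brownian motion. For a discount rate $\delta>0$ and a Borel function $f\ge0$, set
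$$J_f(\mathbf x;u,\theta)=\lim_{T\to\infty}\mathbb E^\theta\Big[\sum_ia_i\int_{[0,T\wedge\tau]}e^{-\delta t}dC_i+\int_0^{T\wedge\tau}e^{-\delta t}c(\theta)f(\mathbf X)\,dt\Big].$$
A *value function* is a nonnegative Borel solution of
$$V=\mathcal TV,\qquad\text{where}\quad \mathcal Tf(\mathbf x)=\sup_{u\in\mathcal U}\inf_{\theta\in\Theta}J_f(\mathbf x;u,\theta).\tag{2.1}$$
A strategy is *$\varepsilon$-optimal* if $\inf_\theta J_V\ge V-\varepsilon$, and *optimal* if this holds with $\varepsilon=0$.

The operator $\mathcal T$ is monotone. Since transfers and dividends are allowed at time zero, $\mathcal Tf$ is a nondecreasing function of $x$ alone, and hence Borel. Put $\bar m=\max_K m^+$. Immediate liquidation gives the lower bound below, and Itô's formula for $e^{-\delta t}X$ with $\theta=0$ gives the upper bound:
$$ax\le\mathcal Tf\le a(x+\bar m/\delta).\tag{2.2}$$

**Example 2.2 (the proportional model).** Let $d=n$ and $K=[0,1]^n$. Let $AA^\top=(\rho_{ij})$ be a nonsingular correlation matrix, and let $A_i$ be the $i$th row of $A$. For $\mu_i,\sigma_i,\beta_i>0$ and $k_i\ge0$, take
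$$m_i=\mu_i\pi_i-k_i,\qquad s_i=\sigma_i\pi_iA_i^\top,\qquad c(\theta)=\sum_i\frac{(A\theta)_i^2}{2\beta_i}.$$
If Line $i$ has expected claim rate $\tilde\mu_i$, and the insurer and reinsurer use the loadings $\alpha_i\le\eta_i$, then $\mu_i=\eta_i\tilde\mu_i$ and $k_i=(\eta_i-\alpha_i)\tilde\mu_i$. Write
$$k=\sum_ik_i,\qquad v(\pi)=\sum_{i,j}\rho_{ij}\sigma_i\sigma_j\pi_i\pi_j,\qquad q(\pi)=\sum_i\beta_i\sigma_i^2\pi_i^2 .$$
Then $|s|^2=v$ and $c^*(s/y)=q/(2y^2)$. The model of BDG is the case $n=2$, $k=0$.

Assumption (A1) also covers the diffusion approximation of excess-of-loss treaties on independent lines, for square-integrable claims and loadings $\alpha_i\le\eta_i$.

The next lemma, proved in Appendix A, lets us describe strategies through the aggregate reserve.

**Lemma 2.3.** *Let $\pi$ be progressively measurable and let $C$ be adapted, càdlàg and nondecreasing. Let $dX=m(\pi)dt-s(\pi)\cdot dB-dC$, and suppose that $X(\tau_0)=0$ whenever $\tau_0=\inf\{t:X(t)\le0\}$ is finite. Then some $u\in\mathcal U$ uses $\pi$, pays $C$ from a line of weight $a$, and has $\tau=\tau_0$.*

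**Definition 2.4.** Let $(\ell_j,b_j)$ be disjoint bounded intervals in $(0,\infty)$, called *bands*. Suppose they are *locally finite*: only finitely many meet each $[\epsilon,\infty)$, $\epsilon>0$. A *band strategy* acts as follows.

1. While $X\in(\ell_j,b_j]$, dividends reflect $X$ at $b_j$.
2. From any other level, a lump sum takes $X$ to the largest $b_j\le X$, or to $0$ if there is none.
3. Transfers are those of Lemma 2.3.

A *barrier strategy* with barrier $b$ has the single band $(0,b)$, or no band if $b=0$.

### 2.2 Verification Theorem

For a function $w$ of the aggregate reserve, define
$$\mathcal L^{\pi,\theta}w=\tfrac12|s(\pi)|^2w''+\big(m(\pi)-s(\pi)\cdot\theta\big)w'-\delta w .$$
Where $w>0$, define
$$\mathcal H^\pi w=\min_\theta\{\mathcal L^{\pi,\theta}w+c(\theta)w\}=\tfrac12|s|^2w''+mw'-\delta w-w\,c^*(sw'/w).$$
The minimum is attained at $\vartheta(sw'/w)$. The HJB equation is
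$$\max\Big\{\max_{\pi\in K}\mathcal H^\pi w,\ a-w'\Big\}=0,\qquad w(0)=0.\tag{2.3}$$
Our solutions need not be concave or twice differentiable, so we use the following form of verification.

**Theorem 2.5.** *Let $\epsilon\ge0$. Let $w\ge0$ be continuous and nondecreasing on $[0,\infty)$, with a locally Lipschitz derivative on $(\epsilon,\infty)$, and fix a locally bounded Borel version of $w''$ there. Let $f\ge0$ be Borel, let $\theta\in\Theta$, and let $u\in\mathcal U$ keep $X>\epsilon$ on $[0,\tau)$. For $t<\tau$ put*
$$\Gamma(t)=\big(\mathcal L^{\pi(t),\theta(t)}w+c(\theta(t))f\big)(X(t)).$$

*(i) If $\epsilon=0$, $w'\ge a$ and $\Gamma\le0$, then*
$$J_f+\lim_{T\to\infty}\mathbb E^\theta\int_0^{T\wedge\tau}e^{-\delta t}|\Gamma|\,dt\le w(x).$$

*(ii) Let $u$ be a band strategy. Suppose that $w(\epsilon)=0$, that $\Gamma\ge0$, that $w'(b_j)\le a$ for all $j$, and that each lump sum lowers $w(X)$ by at most $a$ times its size. Then $J_f\ge w(x)$.*

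The proof is in Appendix A.

## 3. Analytical Solutions

### 3.1 Arbitrary menus

Put $y=w/w'$. Then $\mathcal H^\pi w=\frac12|s|^2w''+w'G(\pi,y)$, where
$$G(\pi,y)=m(\pi)-y\,c^*\big(s(\pi)/y\big)-\delta y .\tag{3.1}$$
Where no dividends are paid, (2.3) therefore says that $-ww''/(w')^2=R(y)$, with
$$R(y)=\sup_{\pi:\,s(\pi)\ne0}\frac{2y\,G(\pi,y)}{|s(\pi)|^2},\qquad y>0.\tag{3.2}$$
It follows formally that $dy/dx=1+R$ and $d\log w'/dy=-R/(y(1+R))$. The constraint $w'\ge a$ suggests reflecting $\log(w'/a)$ at zero. We thus define
$$F(y)=\begin{cases}\dfrac{R(y)}{y(1+R(y))},&R(y)>-1,\\ -\infty,&R(y)\le-1,\end{cases}\qquad h(y)=\sup_{z\ge y}\int_y^zF(t)\,dt .\tag{3.3}$$
The candidate $g$ is given parametrically by $g(0)=0$ and
$$\xi(y)=y\big(1+h(y)\big)-\int_0^yh(z)\,dz,\qquad g(\xi(y))=a\,y\,e^{h(y)}.\tag{3.4}$$
Let $\mathcal O=\{h>0\}$. The *bands of $g$* are the components of $\xi(\mathcal O)$.

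**Lemma 3.1.**

*(i) The supremum in (3.2) is attained at a Borel selection $\hat\pi(y)$. The function $R$ is locally Lipschitz and bounded above, and it has the sign of $\max_KG(\cdot,y)$.*

*(ii) The function $h$ is locally Lipschitz and integrable, and it vanishes for large $y$. The set $\mathcal O$ contains $\{R>0\}$, and $h'=-F$ on $\mathcal O$. For each $\epsilon>0$, $1+R$ is bounded away from zero on $\mathcal O\cap[\epsilon,\infty)$. Each component of $\mathcal O$ meets $\{R>0\}$, and $R$ vanishes at its right endpoint.*

*(iii) The map $\xi$ is an increasing bijection of $(0,\infty)$. Let $Y$ be its inverse. Then $g$ is continuous on $[0,\infty)$, $g'=ae^{h(Y)}$ is locally Lipschitz on $(0,\infty)$, and $g/g'=Y$. A version of $g''$ is*
$$g''=-g'R(Y)/Y\ \text{ on }\xi(\mathcal O),\qquad g''=0\ \text{ elsewhere}.\tag{3.5}$$
*With this version, (2.3) holds at every $x>0$. Moreover, $\mathcal H^{\hat\pi(Y)}g=0$ on $(\ell,b]$ for each band $(\ell,b)$.*

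*(iv) The function $g$ depends continuously on $\delta$ in the uniform norm. For almost every $\delta$, its bands are locally finite.*

**Theorem 3.2.** *Assume (A1) and (A2).*

*(i) The function $V(\mathbf x)=g(x_1+\dots+x_n)$ is the only nonnegative Borel solution of (2.1). For every nonnegative Borel $f$, the iterates $\mathcal T^jf$ converge uniformly to $V$.*

*(ii) For each $\varepsilon>0$, there is a band strategy with finitely many bands that is $\varepsilon$-optimal from every initial state.*

*(iii) Suppose that the bands of $g$ are locally finite. Suppose also that the band strategy with these bands and the feedback $\pi^*=\hat\pi(Y(X))$ has an adapted reserve process. Then this strategy is optimal. The distortion $\theta^*=\vartheta(s(\pi^*)/Y(X))$ is a worst case for it whenever $\theta^*\in\Theta$.*

*(iv) We have $g(x)=ax$ for all $x$ if and only if $G\le0$ on $K\times(0,\infty)$.*

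The hypotheses in (iii) hold automatically for proportional reinsurance.

**Lemma 3.3.** *In Example 2.2, with $K=[0,1]^n$ or with $K$ a finite subset containing a nonzero point, there are finitely many bands. For a suitable selection $\hat\pi$, the hypotheses of Theorem 3.2(iii) hold.*

### 3.2 Proportional reinsurance

We now work in Example 2.2, where $G=\mu\cdot\pi-k-q(\pi)/(2y)-\delta y$. Maximizing line by line gives $\max_KG=D(y)-k$, where
$$D(y)=\sum_i\phi_i(y)-\delta y,\qquad\phi_i(y)=\begin{cases}\mu_i^2y/(2\beta_i\sigma_i^2),&\mu_iy\le\beta_i\sigma_i^2,\\ \mu_i-\beta_i\sigma_i^2/(2y),&\mu_iy>\beta_i\sigma_i^2.\end{cases}$$
The function $D$ is concave, $D(0+)=0$, and $D(\infty)=-\infty$. Put
$$k_c=\sup_{y>0}D(y),\qquad\bar\delta=\sum_i\frac{\mu_i^2}{2\beta_i\sigma_i^2}.$$
Since $D'(0+)=\bar\delta-\delta$, we have $k_c>0$ exactly when $\delta<\bar\delta$.

For $k<k_c$, write $\{D>k\}=(y_-,y_+)$. Then $y_-=0$ exactly when $k=0$. The quantities $k_c$ and $y_\pm$ do not depend on the correlations.

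With $\mathcal S$ the unit simplex in $\mathbb R_+^n$, we also define
$$r(t)=\max_{p\in\mathcal S}\frac{(\mu\cdot p)^2/(2t)-q(p)}{v(p)},\qquad\gamma=\frac1{1+r(\delta)},\qquad\beta_*=\min_{p\in\mathcal S}\frac{q(p)}{v(p)}>0.$$
We use $\gamma$ only when $\delta<\bar\delta$. In that case $r(\delta)>0$, because $\max_{\mathcal S}(\mu\cdot p)^2/q(p)=2\bar\delta$.

**Theorem 3.4.** *Immediate liquidation is optimal from every initial state if and only if $k\ge k_c$.*

In the other two regimes there is a single band $(\ell^*,b^*)$, and (3.4) becomes
$$\xi(y)=\ell^*+\int_{\ell^*}^y\frac{dz}{1+R(z)}\quad(\ell^*\le y\le y_+),\qquad b^*=\xi(y_+),$$
$$g(x)=\begin{cases}ax,&x\le\ell^*,\\ a\,Y(x)\exp\displaystyle\int_{Y(x)}^{y_+}F(z)\,dz,&\ell^*<x\le b^*,\\ a(x-b^*+y_+),&x>b^*.\end{cases}\tag{3.6}$$

**Theorem 3.5.** *Suppose that $k=0$ and $\delta<\bar\delta$.*

*(i) Formula (3.6) holds with $\ell^*=0$. The function $g$ is concave, is $C^2$ on $(0,\infty)$, and is a multiple of $x^\gamma$ near zero.*

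*(ii) Let $\bar\pi(x)$ be the unique maximizer of $\mathcal H^\pi g(x)$. It is linear in $x$ near zero. The barrier strategy $u^*$ with barrier $b^*$ and feedback $\bar\pi$ is optimal.*

*(iii) Define $\bar\theta$ by $(A\bar\theta)_i=\beta_i\sigma_i\bar\pi_i/Y$. This function is bounded, and for all $u\in\mathcal U$ and $\theta\in\Theta$,*
$$J_g(\mathbf x;u,\bar\theta(X))\le g(x)\le J_g(\mathbf x;u^*,\theta).$$

**Remark 3.6.** For $n=2$, Theorem 3.5 concerns the problem of BDG, but its formulas differ from those of their first version.

That version freezes both retentions once one of them reaches $1$, a claim which the revised version withdraws. For independent lines we have $\bar\pi_i=\min\{1,\mu_iY/(\sigma_i^2(\beta_i+R(Y)))\}$ below the barrier. The substitution $\pi=yp$ in (3.2) shows that $R$ is nonincreasing when $k=0$, so the other retention keeps rising.

The exponents also differ. For two independent lines with $\mu_i=\sigma_i=\beta_i=1$, we obtain $\gamma=\delta$, whereas the quartic in the first version gives $\sqrt\delta$.

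**Theorem 3.7.** *Suppose that $0<k<k_c$.*

*(i) There is a unique $\ell^*\in(0,y_-)$ such that $R>-1$ on $[\ell^*,y_+]$ and*
$$\int_{\ell^*}^{y_+}\frac{R(y)}{y(1+R(y))}\,dy=0.\tag{3.7}$$
*Formula (3.6) holds. The function $g$ is strictly convex on $(\ell^*,\xi(y_-))$ and strictly concave on $(\xi(y_-),b^*)$. Its second derivative jumps at $\ell^*$.*

*(ii) It is optimal to retain $\hat\pi(Y(X))$, to reflect $X$ at $b^*$, and to liquidate as soon as $X\le\ell^*$. The distortion $\theta^*$ is bounded and is a worst case for this strategy.*

*(iii) For every $x>0$, every barrier strategy with $b>0$ is strictly suboptimal, whatever its reinsurance policy. Hence no barrier strategy is optimal at any $x>\ell^*$.*

*(iv) Within this regime, $\ell^*$ is nondecreasing in $k$, in $\delta$ and in each $\beta_i$. With all other parameters fixed,*
$$\lim_{k\downarrow0}\frac{\log\ell^*}{\log k}=1+(1-\gamma)\frac{(1-\beta_*)^+}{\beta_*}.$$

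**Remark 3.8.** Near ruin, $g'/g$ is large, so adverse distortions are inexpensive relative to the harm they do. If $k=0$, the insurer responds by shrinking its exposure in proportion to its reserve. If $k>0$, doing so leaves a drift close to $-k$, and it is better to close the business while some capital remains.

### 3.3 Finite menus

**Proposition 3.9.** *Under (A1) and (A2), a menu with $N$ elements gives at most $N$ bands. For every $N$, exactly $N$ bands occur in a one-line model with cheap proportional reinsurance and $N$ retention levels.*

## 4. The Case of No Model Uncertainty

Take $c(\theta)=\infty$ for $\theta\ne0$. Then $c^*=0$ and $\max_KG=\max_Km-\delta y$. If $\bar m=0$, immediate liquidation is optimal. Otherwise, Lemma 3.1 gives $\mathcal O=\{R>0\}=(0,\bar m/\delta)$. Thus $g$ is concave and has the single band $(0,b^*)$, where
$$b^*=\int_0^{\bar m/\delta}\frac{dy}{1+R(y)},\qquad g(b^*)=\frac{a\bar m}\delta .$$
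This is the familiar barrier structure, and it holds for every menu satisfying (A1). The liquidation level of Theorem 3.7 and the multiple bands of Proposition 3.9 are therefore caused by ambiguity.

## 5. Numerical Illustrations

Consider two independent lines with $\mu_i=1$, $\sigma_i^2=1/2$, $\beta_i=1$, $\delta=1/2$ and $k=3/4$. Then $k_c=1$, $y_-=1/2$ and $y_+=2$. For $y\le2$, both lines retain $\min\{1,3/4+y/2\}$, and
$$1+R(y)=\frac{4y}{y+3/2}\quad(y\le\tfrac12),\qquad 1+R(y)=y(\tfrac52-y)\quad(\tfrac12\le y\le2).$$
With $t=1/(2\ell^*)>1$, equation (3.7) reads
$$\tfrac34(t-1-\log t)=\tfrac{17}{25}\log4-\tfrac35 .$$

The table compares this insurer with two others. The second has cheap reinsurance and the same drift at full retention ($\mu_i=5/8$, $k=0$). The third has the original prices but no ambiguity.

| Model | $\ell^*$ | Full retention from | $b^*$ | $g(b^*)/a$ |
|---|---|---|---|---|
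| Extra loading, ambiguity | 0.219 | 0.599 | 1.708 | 2 |
| Cheap reinsurance, ambiguity | 0 | 0.800 | 1.355 | 2 |
| Extra loading, no ambiguity | 0 | 0.335 | 1.307 | 2.5 |

Only the first insurer liquidates voluntarily. It retains about 86% of each line just before doing so.

## 6. Proof of Main Results

### 6.1 Proof of Lemma 3.1

Let $\delta$ range over a compact interval in $(0,\infty)$. All constants below are uniform over this interval.

**(i)** By (A1), with $t=y/|s|$, the ratio in (3.2) is at most $2\Lambda t-2\delta t^2$. Hence $R\le\bar R$ for a constant $\bar R>0$.

For $y$ in a compact subset of $(0,\infty)$, this bound tends uniformly to $-\infty$ as $|s|\to0$. Any fixed program with $s\neq0$ bounds $R$ from below. So the supremum may be restricted to a compact set $\{|s|\ge s_0\}$. It is therefore attained, admits a Borel maximizer, and is locally Lipschitz in $(y,\delta)$. The sign statement follows because $G\le-\delta y$ wherever $s=0$.

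**(ii)** Fix $\bar y$ larger than $\bar m/\delta$, so that $R<0$ on $[\bar y,\infty)$. With $\kappa=\bar R/(1+\bar R)<1$, we have $yF(y)\le\kappa$. Thus
$$0\le h(y)\le\kappa\log^+(\bar y/y).\tag{6.1}$$

We next remove the singularity of $F$. Fix $\epsilon\in(0,\bar y)$, and let $N\ge1$ be a Lipschitz constant for $R$ on $[\epsilon,\bar y+1]$. For $0<\eta<1/4$, define $F_\eta$ and $h_\eta$ by (3.3) with $R_\eta=\max\{R,\eta-1\}$ in place of $R$.

Suppose that $y\in[\epsilon,\bar y]$ and $R(y)\le\eta-1$. On $[y,y+1/(4N)]$ we have $1+R_\eta(z)\le\eta+N(z-y)\le1/2$. So $F_\eta<0$ on this interval, and
$$\int_y^{y+1/(4N)}F_\eta\le-\frac{\log(1/(4\eta))}{2N(\bar y+1)}.$$
Choose $\eta$ so small that the right side is below $-\kappa\log(\bar y/\epsilon)$. Then $h_\eta(y)=0$ at every such $y$.

Now let $y\in[\epsilon,\bar y]$ be arbitrary, and let $z$ be the least maximizer in $h_\eta(y)$. Then $h_\eta>0$ on $[y,z)$, so $R=R_\eta$ there. This gives $h_\eta(y)\le h(y)$. Since also $F\le F_\eta$,
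$$h(y)=\max_{y\le z\le\bar y}\int_y^zF_\eta,\qquad\epsilon\le y\le\bar y.\tag{6.2}$$

As $F_\eta$ is continuous, $h$ is Lipschitz on $[\epsilon,\infty)$. We have also shown that $1+R>\eta$ on $\mathcal O\cap[\epsilon,\infty)$. Near a point of $\mathcal O$, the constraint $z\ge y$ in (6.2) is inactive, so $h'=-F$. Clearly $R(y)>0$ implies $h(y)>0$.

Let $y^*$ be the right endpoint of a component of $\mathcal O$. Since $h$ falls to zero at $y^*$, there are points of the component arbitrarily close to $y^*$ where $F>0$. Hence $R(y^*)\ge0$. Since $h(y^*)=0$, we get $R(y^*)=0$.

**(iii)** Almost everywhere, $\xi'=1+yh'$. This equals $1/(1+R)$ on $\mathcal O$, and it equals $1$ almost everywhere off $\mathcal O$. So $\xi$ is increasing and bi-Lipschitz on each $[\epsilon,\infty)$. By (6.1), both $\xi(y)$ and $ye^{h(y)}$ tend to zero as $y\downarrow0$.

The derivative of $aye^{h}$ is $ae^h\xi'$ almost everywhere. Hence $g'=ae^{h(Y)}$ and $g/g'=Y$. Differentiating again gives (3.5).

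On $(\ell,b]$, using $R(Y(b))=0$ at the endpoint, we obtain
$$\mathcal H^\pi g=g'\Big[G(\pi,Y)-\frac{|s(\pi)|^2R(Y)}{2Y}\Big]\le0,$$
with equality at $\hat\pi(Y)$. Off the bands, $g'=a$ and $R(Y)\le0$, so $\mathcal H^\pi g=aG(\pi,Y)\le0$. This proves (2.3).

**(iv)** We indicate the discount rate by a subscript and let $\delta'\to\delta$. By (6.2), $h_{\delta'}\to h$ uniformly on each $[\epsilon,\infty)$. By (6.1), it follows that $\xi_{\delta'}\to\xi$ and $ye^{h_{\delta'}}\to ye^h$ uniformly on $(0,\infty)$. For $x=\xi_{\delta'}(y)$,
$$|g_{\delta'}(x)-g(x)|\le ay\,|e^{h_{\delta'}(y)}-e^{h(y)}|+|g(\xi(y))-g(\xi_{\delta'}(y))|.$$
The function $g$ is eventually affine, hence uniformly continuous. So the right side tends to zero uniformly.

Finally, $R(y)=0$ exactly when $\Psi(y)=\delta$, where
$$\Psi(y)=\max_K\{m/y-c^*(s/y)\}.$$
This function is locally Lipschitz and does not involve $\delta$. By Banach's indicatrix theorem, a Lipschitz function on a compact interval takes almost every value only finitely often. For almost every $\delta$, the right endpoints of the bands therefore cannot accumulate in $(0,\infty)$. ∎

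### 6.2 Proof of Theorem 3.2

We trap the iterates of $\mathcal T$ between shifted candidates with perturbed discount rates. The operators $\mathcal T$, $\mathcal L$ and $\mathcal H$ always use the true rate $\delta$. Fix $\epsilon>0$.

**Step 1: contraction from above.** Let $0<\nu<\delta$ and $\overline w(x)=g_{\delta-\nu}(x+\epsilon)$. By Lemma 3.1, $\overline w'\ge a$ and $\mathcal H^\pi\overline w\le-\nu\overline w$ for all $\pi$.

Given $u\in\mathcal U$, use the distortion $\theta=\vartheta\big(s(\pi)\overline w'(X)/\overline w(X)\big)$ before ruin. The ratio $\overline w'/\overline w$ is bounded. So $\theta\in\Theta$, and $c(\theta)\le M$ for a constant $M$ that does not depend on $u$.

For $\lambda\ge1$, set $\lambda'=\max\{1,\lambda M/(M+\nu)\}$. Then
$$\mathcal L^{\pi,\theta}(\lambda'\overline w)+c(\theta)\lambda\overline w\le\big[(\lambda-\lambda')M-\lambda'\nu\big]\overline w\le0 .$$
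Theorem 2.5(i) gives
$$\mathcal T(\lambda\overline w)\le\lambda'\overline w.\tag{6.3}$$

**Step 2: contraction from below.** Choose $\nu>0$ such that the bands of $g_{\delta+\nu}$ are locally finite, and let $\underline w(x)=g_{\delta+\nu}((x-\epsilon)^+)$. Choose $x_0>\epsilon$ with $\underline w(x_0)\le a\epsilon$. Then $\underline w(x)\le ax$ on $[0,x_0]$.

Shift the bands of $g_{\delta+\nu}$ to the right by $\epsilon$, and intersect them with $(x_0,\infty)$. This leaves finitely many intervals $(l_j,b_j)$.

On $K\times(l_j,b_j]$, the map $(\pi,x)\mapsto\mathcal H^\pi\underline w(x)$ is uniformly continuous, and its maximum over $\pi$ is $\nu\underline w(x)$. Hence there is $\epsilon_1>0$ such that the maximizer $\pi$ selected at $x'$ satisfies
$$\mathcal H^\pi\underline w(x)\ge\tfrac\nu2\,\underline w(x)\tag{6.4}$$
whenever $x$ and $x'$ lie in the same interval and $|x-x'|\le\epsilon_1$.

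Let $u$ be the band strategy for these intervals with the following reinsurance rule. It selects the maximizer at the current reserve and keeps it until the reserve has moved by $\epsilon_1$ or left the interval. It then selects again.

Within an interval, $X$ is the reflection of a process with bounded drift and volatility. So $X$ has a left limit at every finite time, and the selection times cannot accumulate. Thus $u\in\mathcal U$, and (6.4) holds along its path.

We have $\underline w'=a$ at each $b_j$ and on the gaps above $x_0$, and $\underline w(x)\le ax$ for $x\le x_0$. The payments of $u$ therefore satisfy the conditions of Theorem 2.5(ii).

The vectors $z=s(\pi)\underline w'/\underline w$ are bounded on the intervals. So there is $\omega>1$ such that $\omega^{-1}c^*(\omega z)-c^*(z)\le\nu/2$ for all of them. For $0<\lambda\le1$, set $\lambda'=\min\{1,\omega\lambda\}$. Along the path of $u$, every $\theta$ satisfies
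$$\mathcal L^{\pi,\theta}(\lambda'\underline w)+c(\theta)\lambda\underline w\ge\lambda'\Big[\mathcal H^\pi\underline w-\underline w\big(\omega^{-1}c^*(\omega z)-c^*(z)\big)\Big]\ge0 .$$
Theorem 2.5(ii) gives
$$\mathcal T(\lambda\underline w)\ge\inf_\theta J_{\lambda\underline w}(\,\cdot\,;u,\theta)\ge\lambda'\underline w.\tag{6.5}$$

**Step 3: parts (i) and (ii).** We have $\overline w\ge a(x+\epsilon)$, while $\underline w$ vanishes near zero and grows linearly. By (2.2), there are constants $0<\lambda_1\le1\le\lambda_2$, independent of $f$, such that
$$\lambda_1\underline w\le\mathcal Tf\le\lambda_2\overline w .$$
Each application of (6.3) or (6.5) moves the corresponding constant towards $1$ by a fixed factor, until it equals $1$. Hence, for some $j_0$,
$$\underline w\le\mathcal T^jf\le\overline w\qquad\text{for all }j\ge j_0\text{ and all Borel }f\ge0.\tag{6.6}$$

By Lemma 3.1(iv), both $\underline w$ and $\overline w$ converge uniformly to $g$ as their parameters tend to zero. So $\mathcal T^jf\to g$ uniformly, and $g$ is the only possible fixed point.

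The parameters of $\underline w$ and $\overline w$ in (6.6) can be chosen independently. Taking the limit in one of them at a time gives $\underline w\le g\le\overline w$. By (6.3) and (6.5) with $\lambda=1$,
$$\underline w\le\mathcal T\underline w\le\mathcal Tg\le\mathcal T\overline w\le\overline w .$$
Passing to the limit gives $\mathcal Tg=g$, which proves (i).

The strategy of Step 2 satisfies $\inf_\theta J_g\ge\inf_\theta J_{\underline w}\ge\underline w$. This proves (ii).

**Step 4: parts (iii) and (iv).** Under the strategy in (iii), $X$ lies in some $(\ell_j,b_j]$ at all times before ruin, and dividends are paid only where $g'=a$. With $w=f=g$, every $\theta$ gives $\Gamma\ge\mathcal H^{\pi^*}g=0$. Theorem 2.5(ii) then proves optimality. For $\theta^*$ we have $\Gamma=0$, so Theorem 2.5(i) gives $J_g=g$.

Finally, $g(x)\equiv ax$ is equivalent to $h\equiv0$, hence to $R\le0$, and hence to $G\le0$. ∎

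### 6.3 Proofs of Theorems 3.4 and 3.5

Theorem 3.4 follows from Theorem 3.2(iv), since $\sup G=k_c-k$.

Suppose that $k<k_c$. By Lemma 3.1(i) and the concavity of $D$, $R$ is positive on $(y_-,y_+)$ and negative outside $[y_-,y_+]$. Thus $h=0$ on $[y_+,\infty)$, and
$$h=\max\{I,0\}\ \text{ on }(0,y_+],\qquad\text{where }I(y)=\int_y^{y_+}F .$$
By Lemma 3.1(ii), $\mathcal O$ is a single interval $(\ell^*,y_+)$. Below $\ell^*$ we have $h=0$ and $\xi(y)=y$. This yields (3.6).

Write $\pi=tp$ in (3.2), with $p\in\mathcal S$. Over all $t>0$, the ratio is maximized at $t=2(k+\delta y)/(\mu\cdot p)$. Substituting this value gives
$$R(y)\le r(\delta+k/y),\qquad\text{with equality if }2(k+\delta y)\le\min_i\mu_i .\tag{6.7}$$
Indeed, the last condition ensures that $t\le1$, so that $tp\in K$.

Now let $k=0$. Then $y_-=\ell^*=0$, and (3.5) shows that $g$ is concave and $C^2$. By (6.7), $R=r(\delta)$ near zero. There $Y=x/\gamma$, so $g$ is a multiple of $x^\gamma$.

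Since $g''\le0$, the map $\pi\mapsto\mathcal H^\pi g(x)$ is strictly concave. Its unique maximizer $\bar\pi$ equals $\hat\pi(Y)$ on $(0,b^*]$. Near zero it is $2\delta Yp^*/(\mu\cdot p^*)$, where $p^*$ attains $r(\delta)$. Hence $\bar\theta$ is bounded. Theorem 3.2(iii) and Lemma 3.3 show that $u^*$ is optimal.

For the remaining inequality, consider
$$\pi\mapsto\mathcal L^{\pi,\bar\theta(x)}g(x)+c(\bar\theta(x))g(x).$$
This quadratic function is concave. It dominates $\mathcal H^\pi g(x)$ on $\mathbb R^n$ and equals it at $\bar\pi(x)$, so the two have the same gradient there. It is therefore also maximized over $K$ at $\bar\pi(x)$, where it is nonpositive. Theorem 2.5(i) completes the proof. ∎

### 6.4 Proof of Theorem 3.7

**(i) and (ii).** By (6.7), $\limsup_{y\downarrow0}R(y)\le-\beta_*<0$. Hence $I(0+)=-\infty$, and so $\ell^*>0$. Since $h(y_-)>0$, we also have $\ell^*<y_-$.

By Lemma 3.1(ii), $R>-1$ on $[\ell^*,y_+]$. Continuity gives $I(\ell^*)=h(\ell^*)=0$. This root is unique because $I$ is strictly increasing on the part of $(0,y_-]$ where it is finite.

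The shape of $g$ follows from (3.5). In particular,
$$g''(\ell^*-)=0<-aR(\ell^*)/\ell^*=g''(\ell^*+).$$
Part (ii) follows from Theorem 3.2(iii) and Lemma 3.3. The distortion is bounded because $Y(X)\ge\ell^*$ before ruin.

**(iii)** Fix a barrier strategy with $b>0$. Since $g'\ge a$, we may assume that $x\le b$. Put $x_1=\frac12\min\{x,\ell^*\}$, and let $0<\epsilon\le x_1$.

Apply Theorem 2.5(i) with $w=f=g(\cdot+\epsilon)\ge g$ and $\theta=\vartheta\big(s(\pi)/Y(X+\epsilon)\big)$. Here $|\Gamma|=-\mathcal H^\pi g(X+\epsilon)$. We bound the expected integral of $|\Gamma|$ from below, uniformly in $\epsilon$.

Let $\zeta$ be the hitting time of $x_1/2$. Before $\zeta$, the following hold with constants that do not depend on $\epsilon$.

- The distortion $\theta$ is bounded.
- If $X\le x_1$, then $X+\epsilon\le\ell^*$, so $|\Gamma|\ge a(k-D(\ell^*))>0$.
- There is $s_0>0$ such that $|\Gamma|\ge ak/2$ whenever $|s(\pi)|\le s_0$. This holds because $\mathcal H^0g\le-ak$, the map $s$ is linear and injective, and $g'$, $g''$ and $1/Y$ are bounded on $[x_1/2,b+x_1]$.

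Choose $\psi\in C^2[x_1/2,b]$ with $\psi(x_1/2)=0$ and $\psi(z)=\cosh(N(b-z))$ on $[x_1,b]$. For large $N$, we have $\mathcal L^{\pi,\theta}\psi\ge0$ whenever $X\ge x_1$ and $|s(\pi)|\ge s_0$. In all other cases, $\mathcal L^{\pi,\theta}\psi$ is bounded and $|\Gamma|$ is bounded away from zero. Hence $\mathcal L^{\pi,\theta}\psi\ge-N_1|\Gamma|$ before $\zeta$, with $N_1$ independent of $\epsilon$.

Since $\psi'(b)=0$, Itô's formula gives
$$1\le\psi(x)\le e^{-\delta T}\|\psi\|_\infty+N_1\,\mathbb E^\theta\int_0^{T\wedge\zeta}e^{-\delta t}|\Gamma|\,dt .$$
It follows that $\inf_\theta J_g\le g(x+\epsilon)-1/N_1$. Letting $\epsilon\downarrow0$ proves strict suboptimality. The barrier $b=0$ earns $ax$, which is less than $g(x)$ for $x>\ell^*$.

**(iv)** Increasing $k$, $\delta$ or $\beta_i$ cannot increase $R$, and hence cannot increase $h$. So $\ell^*=\inf\mathcal O$ cannot decrease.

For the limit, put $y_1=\min_i\mu_i/(4\delta)$. Define $\varphi(t)=r/(1+r)$ with $r=r(\delta+1/t)$, and $\varphi(t)=-\infty$ if $r\le-1$. This function is nondecreasing, has a single zero $t_0$, and tends to $1-\gamma$ at infinity. Its limit at zero is $-\beta_*/(1-\beta_*)$ if $\beta_*<1$, and $-\infty$ otherwise.

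For small $k$, (6.7) gives $yF(y)=\varphi(y/k)$ on $(0,y_1]$. Also, $0\le F\le1/y$ on $[y_1,y_+]$, and $y_+\le\sum_i\mu_i/\delta$. Equation (3.7) therefore becomes
$$\int_{\ell^*/k}^{t_0}|\varphi(t)|\frac{dt}t=\int_{t_0}^{y_1/k}\varphi(t)\frac{dt}t+O(1)=(1-\gamma+o(1))\log\frac1k .$$

If $\beta_*<1$, then $\varphi$ is bounded, so $\ell^*/k\to0$. The left side is then $\big(\beta_*/(1-\beta_*)+o(1)\big)\log(k/\ell^*)$.

If $\beta_*\ge1$, the left side is at least $N\log(k/\ell^*)-O_N(1)$ for every $N$. Since $\ell^*/k<t_0$, this gives $\log(k/\ell^*)=o(\log(1/k))$.

Both cases yield the stated limit. ∎

### 6.5 Proof of Proposition 3.9

The map $y\mapsto yc^*(s/y)$ is convex, so each set $\{y:G(\pi,y)>0\}$ is an interval. Thus $\{R>0\}$ has at most $N$ components. By Lemma 3.1(ii), the same is true of $\mathcal O$.

For sharpness, take $n=1$, $\mu=3/2$, $\sigma=1$, $\beta=2$, $\delta=1/2$, $k=0$ and $K=\{1,7^{-1},\dots,7^{1-N}\}$. Then
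$$R(y)=\max_{\pi\in K}R_1(y/\pi),\qquad R_1(t)=-(t-1)(t-2).$$
So $R>0$ on each of the $N$ intervals $(\pi,2\pi)$, $\pi\in K$.

We have $R_1(t)>-1$ only for $(3-\sqrt5)/2<t<(3+\sqrt5)/2$. The ratio of these endpoints is less than $7$. Between any two consecutive intervals there is thus a point with $R\le-1$, and such a point lies outside $\mathcal O$. Hence there are exactly $N$ bands. ∎

## 7. Conclusion

With free transfers, the robust dividend problem for $n$ lines is governed by the single function $R$. Under (A1) and (A2), this function determines the unique value function and its bands. In the proportional model with $k<k_c$, barrier optimality depends on reinsurance being cheap: any extra loading makes voluntary liquidation part of the optimal policy.

For a general menu, we obtain the exact value and $\varepsilon$-optimal strategies, but exact optimality only under the hypotheses of Theorem 3.2(iii). We do not treat costly transfers, under which the reduction to the aggregate reserve is no longer available.

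## References

Albrecher, H., Azcue, P., and Muler, N. (2017). Optimal dividend strategies for two collaborating insurance companies. *Advances in Applied Probability*, 49, 515–548.

Bäuerle, N. and Jaśkiewicz, A. (2017). Optimal dividend payout model with risk sensitive preferences. *Insurance: Mathematics and Economics*, 73, 82–93.

Boonen, T. J., Dela Vega, E. J. C., and Garces, L. P. D. M. (2026). Optimal dividend, reinsurance, and capital injection for collaborating business lines under model uncertainty. arXiv:2603.25350, first and revised versions.

Boonen, T. J., Dela Vega, E. J. C., and Zou, B. (2025). Optimal dividend, reinsurance, and capital injection strategies for an insurer with two collaborating business lines. arXiv:2508.08130.

Chakraborty, P., Cohen, A., and Young, V. R. (2023). Optimal dividends under model uncertainty. *SIAM Journal on Financial Mathematics*, 14, 497–524.

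Chen, K., Park, K., and Wong, H. Y. (2024). Robust dividend policy: Equivalence of Epstein–Zin and Maenhout preferences. arXiv:2406.12305, revised 2026.

de Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries*, 2, 433–443.

Feng, Y., Zhu, J., and Siu, T. K. (2021). Optimal risk exposure and dividend payout policies under model uncertainty. *Insurance: Mathematics and Economics*, 100, 1–29.

Gu, J.-W., Steffensen, M., and Zheng, H. (2018). Optimal dividend strategies of two collaborating businesses in the diffusion approximation model. *Mathematics of Operations Research*, 43, 377–398.

Højgaard, B. and Taksar, M. (1999). Controlling risk exposure and dividends payout schemes: Insurance company example. *Mathematical Finance*, 9, 153–182.

Krasnosel'skii, M. A. (1964). *Positive Solutions of Operator Equations*. Noordhoff.

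Kurtz, T. G. (2007). The Yamada–Watanabe–Engelbert theorem for general stochastic equations and inequalities. *Electronic Journal of Probability*, 12, 951–965.

Le Gall, J.-F. (1983). Applications du temps local aux équations différentielles stochastiques unidimensionnelles. *Séminaire de Probabilités XVII*, 15–31.

Maenhout, P. J. (2004). Robust portfolio rules and asset pricing. *Review of Financial Studies*, 17, 951–983.

Protter, P. (2005). *Stochastic Integration and Differential Equations*, 2nd edition. Springer.

Radner, R. and Shepp, L. (1996). Risk vs. profit potential: A model for corporate strategy. *Journal of Economic Dynamics and Control*, 20, 1373–1393.

Reppen, A. M., Rochet, J.-C., and Soner, H. M. (2020). Optimal dividend policies with random profitability. *Mathematical Finance*, 30, 228–259.

Taksar, M. and Zhou, X. Y. (1998). Optimal risk and dividend control for a company with a debt liability. *Insurance: Mathematics and Economics*, 22, 105–122.

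van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Xu, R., Li, B., Xu, X., and Palmowski, Z. (2026). Optimal dividends and voluntary liquidation under Omega-type regulatory termination. arXiv:2611.11196.

## Appendix A. Proofs of Lemma 2.3 and Theorem 2.5

The aggregate reserve has no upward jumps. It is therefore bounded away from zero on $[0,t]$ whenever it is positive on $[0,t]$.

**Proof of Lemma 2.3.** Define the continuous processes
$$N_i=\int\big(m_i-m/n\big)(\pi)\,dt-\int\big(s_i-s/n\big)(\pi)\cdot dB,$$
which sum to zero. Set $T_0=0$ and
$$T_{j+1}=\inf\Big\{t>T_j:\max_i|N_i(t)-N_i(T_j)|\ge\frac{X(t)}{2n}\Big\}.$$
By the uniform continuity of $N_i$ on compact intervals, these times do not accumulate before $\tau_0$.

For $t\in[T_j,T_{j+1})$ with $t<\tau_0$, put
$$X_i(t)=X(t)/n+N_i(t)-N_i(T_j),$$
and put $X_i(\tau_0)=0$. Then $X/(2n)\le X_i\le3X/(2n)$, so $\tau=\tau_0$. These reserves are produced by the transfers
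$$L_i(t)=x/n-x_i+C_i(t)-C(t)/n-N_i(T_j),$$
which sum to zero and have finite variation on $[0,t]$ for $t<\tau_0$.

If $X(\tau_0-)>0$, there are finitely many $T_j$ before $\tau_0$. If $X(\tau_0-)=0$, every $X_i$ tends to zero. In both cases $L_i$ has a left limit at $\tau_0$. ∎

**Proof of Theorem 2.5.** Itô's formula holds for functions with an absolutely continuous derivative, with any version of the second derivative (Protter, 2005, Chapter IV, Theorem 71). Let
$$\tau_j=T\wedge\tau\wedge\inf\{t:X(t)\notin(\epsilon+1/j,\,j)\}.$$
Let $dP$ consist of $w'(X)\,dC^c$ together with the jumps $w(X(t-))-w(X(t))$, where $C^c$ is the continuous part of $C$. Then
$$e^{-\delta\tau_j}w(X(\tau_j))+\int_{[0,\tau_j]}e^{-\delta t}\big(dP+c(\theta)f(X)\,dt\big)=w(x)+\int_0^{\tau_j}e^{-\delta t}\Gamma\,dt+\mathcal M_j .$$
Here $\mathcal M_j$ is the integral of a bounded process against $B^\theta$, so $\mathbb E^\theta\mathcal M_j=0$.

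In case (i), $dP\ge\sum_ia_i\,dC_i$ and $\tau_j\uparrow T\wedge\tau$. If $\tau_j<\tau\le T$ for all $j$, then $X(\tau-)=0$, so no dividend is paid at $\tau$. Drop the nonnegative first term and take expectations. Monotone convergence, first in $j$ and then in $T$, proves (i).

In case (ii), $dP\le a\,dC$ and $X\le\bar x$ for some constant $\bar x$. For $j>\bar x$, the first term is at most $e^{-\delta T}w(\bar x)+w(\epsilon+1/j)$. Hence
$$w(x)\le J_f+e^{-\delta T}w(\bar x)+w(\epsilon+1/j).$$
Letting $j,T\to\infty$ proves (ii). ∎

## Appendix B. Proof of Lemma 3.3

The set $\{R>0\}$ is semialgebraic, so it has finitely many components. There are therefore finitely many bands.

The set of pairs $(y,\pi)$ with $\pi$ maximizing (3.2) is also semialgebraic. It has a semialgebraic selection $\hat\pi$, and each coordinate of this selection is monotone on each of finitely many intervals (van den Dries, 1998, Chapters 3 and 6). On any interval $[l,b]$ with $l>0$, the function $\pi^*=\hat\pi\circ Y$ thus has bounded variation. It is bounded away from zero there by the proof of Lemma 3.1(i).

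It suffices to solve the equation reflected at $b$ up to the hitting time of $l$, with pathwise uniqueness. The solutions on successive bands can then be concatenated. For a band starting at zero, let $l\downarrow0$. If the hitting times have a finite limit, $X$ tends to zero at that time because the coefficients are bounded.

Define a scale function $S$ by
$$S'(x)=\exp\Big(-\int_l^x\frac{2m(\pi^*)}{v(\pi^*)}\Big).$$
For $Z=S(X)$, the equation becomes
$$dZ=\varsigma(Z)\cdot dB-dU,\qquad Z\le S(b),\qquad\varsigma(S(x))=-S'(x)\,s(\pi^*(x)),$$
where $U$ increases only when $Z=S(b)$. Extend $\varsigma$ as a constant below $S(l)$. It is bounded and has bounded variation. Since $s$ is linear and injective and $\pi^*\ge0$, all convex combinations of values of $\varsigma$ have norm at least some $\varsigma_0>0$.

*Weak existence.* A time change of reflected Brownian motion solves $dZ=|\varsigma(Z)|\,dW-dU$. Let $e=\varsigma(Z)/|\varsigma(Z)|$, and let $B'$ be an independent $d$-dimensional Brownian motion. Then $dB=e\,dW+(\mathrm{Id}-ee^\top)\,dB'$ defines a Brownian motion that drives the required equation.

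*Pathwise uniqueness.* Let $Z$ and $\tilde Z$ be solutions with the same $B$ and the same initial value. Put $Z^\lambda=\lambda Z+(1-\lambda)\tilde Z$. Choose a bounded nondecreasing function $\chi$ with
$$|\varsigma(z)-\varsigma(z')|^2\le|\chi(z)-\chi(z')|,$$
and let $\chi_j$ be mollifications of $\chi$.

Neither solution spends positive time at the countably many discontinuities of $\chi$. Write $\mathsf l$ for local time. Fatou's lemma and the occupation formula give
$$\begin{aligned}\mathbb E\int_0^t\mathbf 1_{\{Z>\tilde Z\}}\frac{d\langle Z-\tilde Z\rangle}{Z-\tilde Z}&\le\liminf_j\int_0^1\mathbb E\int_0^t\chi_j'(Z^\lambda(t'))\,dt'\,d\lambda\\&\le\frac{2\|\chi\|_\infty}{\varsigma_0^2}\,\sup_{\lambda,z}\mathbb E\,\mathsf l_t^z(Z^\lambda).\end{aligned}$$
The last supremum is finite by Tanaka's formula, since $\varsigma$ is bounded and $U(t)$ and $\tilde U(t)$ are integrable.

The left side equals $\mathbb E\int_0^\infty z^{-1}\mathsf l_t^z(Z-\tilde Z)\,dz$. Right-continuity in $z$ therefore forces $\mathsf l_t^0(Z-\tilde Z)=0$.

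On $\{Z>\tilde Z\}$ we have $\tilde Z<S(b)$, so $d\tilde U=0$ there. Tanaka's formula now gives $\mathbb E(Z(t)-\tilde Z(t))^+\le0$. By symmetry, $Z=\tilde Z$.

Weak existence and pathwise uniqueness imply the existence of an $\mathbb F$-adapted solution, by the Yamada–Watanabe theorem in the form of Kurtz (2007). ∎
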